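# The Information Cost of Stochastic Safety: A Sharp Small-Noise Law from the Dirichlet Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale guarantees for discrete-time control barrier functions bound the risk of a controller that reads the exact state at every step. We ask how much of this feedback safety requires. Consider a single integrator in a bounded Lipschitz domain with first Dirichlet eigenvalue $\lambda$. The initial state has a bounded density, and the disturbances are i.i.d. with mean zero, covariance $\sigma^2\mathrm{Id}$ and size $O(\sigma)$. We prove that the best probability of staying safe for $K$ steps on a budget of $r\sigma^2$ nats per step is
$$\exp\Big(-K\sigma^2\Big[\tfrac{(2\lambda-r)_+^2}{8\lambda}+o(1)\Big]\Big)$$
as $K\to\infty$ and then $\sigma\to0$, and that it tends to one if $r>2\lambda$. The upper bound holds for every digital link. With a shifted budget, it extends to nonlinear systems with additive noise and a lower bound on volume expansion. A randomized barrier controller attains the law: in pathwise directed information for one system, and in transmitted bits when many systems share a link. Above the threshold, one controller serves all bounded martingale disturbances with the given conditional covariance. The shifted law is also exact for unstable scalar plants with integer gain.

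## I. Introduction

Keeping a disturbed system inside a safe set requires feedback. Control barrier functions [2] prescribe how to use it, and input-to-state safety (ISSf) [3] describes what they achieve against the worst bounded disturbance. Martingale methods [4] treat the disturbance as random and bound the probability of exit over a finite horizon.

Cosner, Culbertson and Ames [1] obtained such bounds from Freedman's inequality, using only a conditional mean, a conditional variance and a bound on the increments. They work in discrete time because continuous-time guarantees ask for unlimited bandwidth. They note that their bounds need not be tight, and suggest optimizing the barrier function for a fixed safe set. Sampling, however, limits only how often a controller acts. Each sample is still an exact real vector. This leaves a basic question: what is the smallest exit probability that *any* controller can achieve with a finite amount of feedback, and which barrier function achieves it?

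Data-rate theorems answer related questions. Stabilization and invariance require a rate that matches the expansion of volume [5]–[7], also for nonlinear stochastic systems [8]. For an integrator this rate is zero. Rate-cost theory treats expected costs, through entropy-power bounds for linear plants [9] and a directed-information characterization for nonlinear ones [10]. The closest work is by Leighton et al. [11]. They bound the mean information rate below by the rate at which the uncontrolled dynamics produce entropy, and they study protocols of minimal rate. For a diffusing particle this entropy rate is proportional to a Fisher information, whose minimum over densities on a domain is $4\lambda$. The location of our threshold is therefore the one their bound suggests. To our knowledge, the dependence of the optimal exit probability on the budget has not been determined before.

This paper makes three contributions, all for bounded safe sets and small bounded disturbances:

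1. We prove a lower bound on the exit probability of every feedback scheme, for nonlinear systems with additive i.i.d. noise and a lower bound on volume expansion (Thm. 2).
2. We show that its exponent is exact at every positive budget for single integrators (Thm. 1), and likewise for unstable scalar plants with integer gain (Prop. 2). The safe set enters only through $\lambda$.
3. For single integrators, we give a barrier controller that never exits and spends nearly the least possible information, without knowing the disturbance distribution (Thm. 3). Its barrier is close to the squared ground state of the safe set.

## II. Background

Consider $N\ge1$ copies of a system that share one feedback link:
$$x^i_{k+1}=F(x^i_k,u^i_k)+d^i_k,\qquad x_k^i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}$$
Bold letters collect all copies, and logarithms are natural. The *single integrator* is $F(x,u)=x+u$. It models, for instance, the tracking error of a velocity-commanded robot.

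### A. Safety and Disturbances

**Assumption 1 (Safe Set).** $\mathcal C$ is the closure of a bounded connected Lipschitz domain. The initial states are independent, lie in a compact set $\mathcal C_0\subset\operatorname{int}\mathcal C$, and have densities at most $A/\operatorname{vol}(\mathcal C)$.

Necessarily $A\ge1$. Let $S_K$ be the event that $x_k^i\in\mathcal C$ for all $i$ and all $k\le K$. The $K$-step exit probability is $1-\mathbb P(S_K)$. We write
$$\lambda=\inf\Big\{\textstyle\int|\nabla f|^2\big/\int f^2\ :\ 0\ne f\in C_c^\infty(\operatorname{int}\mathcal C)\Big\}.$$

**Assumption 2 (Disturbances).** The $d_k^i$ are i.i.d. with law $\mu$, mean zero, covariance $\sigma^2\mathrm{Id}$, and $|d_k^i|\le b\sigma$.

A linear change of coordinates reduces any nonsingular covariance to this form. We keep $b$ fixed and take $\sigma$ small. This is the fast-sampling regime, in which $\sigma^2$ is proportional to the sampling period.

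**Assumption 3 (Volume Expansion).** For some $J>0$, every input $u$ and every measurable $f\ge0$,
$$\textstyle\int_{\mathcal C}f(F(x,u))\,dx\le J^{-1}\int_{\mathbb R^n}f .$$

This holds if each $F(\cdot,u)$ is injective and $C^1$ with $|\det\partial_xF|\ge J$. For the single integrator, $J=1$.

### B. Feedback Schemes and Their Cost

**Definition 1 (Feedback Scheme).** At step $k$ the actuator receives a message $m_k$ and applies an input $\mathbf u_k$ determined by $m_{0:k}$. Given the past, $m_k$ has law
$$\ell_k(m_k\mid m_{0:k-1},\mathbf x_{0:k})\ q_k(dm_k\mid m_{0:k-1}),$$
where the reference kernel $q_k$ has mass at most one and does not see the state. Under Assp. 2, $\mathbf d_k$ is independent of $(\mathbf x_{0:k},m_{0:k})$. The *information spent* is $\mathcal I_K=\sum_{k<K}\log\ell_k$.

If $q_k$ is the true conditional law of $m_k$ given the earlier messages, then $\mathbb E\,\mathcal I_K$ is the directed information from states to messages [12]. No other reference gives a smaller mean.

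A scheme is *digital* if each message consists of fresh public randomness and a word of a binary prefix code. The code may depend on that randomness and on earlier messages. Let $\mathcal L_K$ be $\log2$ times the number of bits sent in $K$ steps. By Kraft's inequality, $q_k$ may give each word the weight $2^{-\text{length}}$, and then $\mathcal I_K\le\mathcal L_K$.

**Definition 2 (Best Safety Probability).** For a budget $B$, let
$$P^\star(K,B)=\sup\mathbb P(S_K,\ \mathcal I_K\le B),\qquad P^\star_{\rm dig}(K,B)=\sup\mathbb P(S_K,\ \mathcal L_K\le B).$$
The suprema run over all schemes and all digital schemes, respectively.

Thus $P^\star_{\rm dig}\le P^\star$. One may delete any word that would overrun the budget and stay silent when none remains. So $1-P^\star_{\rm dig}$ is also the optimal exit probability under a hard cap of $B$ nats.

## III. Safety Guarantees under an Information Budget

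### A. Main Result: The Tradeoff between Risk and Feedback

Define
$$\mathcal E(r)=\frac{(2\lambda-r)_+^2}{8\lambda},\qquad \Phi(\theta)=2\lambda\theta(1-\theta),\qquad T=NK\sigma^2 .$$

**Theorem 1.** *Consider the single integrator under Assps. 1 and 2, and fix $r,\epsilon>0$. There are $\sigma_0,M>0$, depending only on $\mathcal C,\mathcal C_0,b,r,\epsilon$, such that the following hold for $\sigma\le\sigma_0$ and every $N\ge1$.*

*(a) If $r\le2\lambda$, then for all large $K$,*
$$e^{-(\mathcal E(r)+\epsilon)T}\le P^\star(K,rT)\le e^{-(\mathcal E(r)-\epsilon)T}.$$

*(b) If $r>2\lambda$, then $1-P^\star(K,rT)\to0$ exponentially fast in $K$.*

*Both statements also hold for $P^\star_{\rm dig}$ once $N$ is large enough, depending on $\sigma$ and the data above. The schemes that attain them use inputs $|u_k^i|\le M\sigma$.*

As $r\to0$, the exponent tends to $\lambda/2$, the exit rate of uncontrolled Brownian motion. A fraction $f\le1$ of the threshold budget multiplies this rate by $(1-f)^2$, whatever the shape of $\mathcal C$. Since $\sigma^2$ scales with the sampling period, the threshold per unit time stays finite as sampling becomes continuous.

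Section III-B proves the upper bound, Section III-C constructs the controller, and Section III-D shows that the two match.

### B. A Limit for Every Controller

The first tool is a volume estimate for the system run backward in time. It is a form of the fluctuation relation of Sagawa and Ueda [13].

**Lemma 1.** *Let Assps. 1 and 3 hold, with i.i.d. disturbances of any law $\mu$. Suppose $g\ge0$ satisfies $\int g(x,d)\,\mu(\mathrm dd)\le1$ for $x\in\mathcal C$. Put $\Gamma=\prod_i\prod_{k<K}g(x^i_{k+1},d^i_k)$. Then every scheme satisfies*
$$\mathbb E\big[\mathbb 1_{S_K}e^{-\mathcal I_K}\Gamma\big]\le A^NJ^{-NK}.$$

*Proof.* The factor $e^{-\mathcal I_K}$ cancels the densities $\ell_k$. The expectation is therefore at most the integral of $\mathbb 1_{S_K}\Gamma$ with the messages drawn from $\prod_kq_k$, independently of the initial states and disturbances.

Fix the messages. The inputs are now fixed and the copies decouple. For one copy, set $v_K=\mathbb 1_{\mathcal C}$ and
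$$v_k(x)=\mathbb 1_{\mathcal C}(x)\int g\big(F(x,u_k)+d,\,d\big)\,v_{k+1}\big(F(x,u_k)+d\big)\,\mu(\mathrm dd).$$
By Assp. 3 and translation invariance,
$$\textstyle\int v_k\le J^{-1}\iint g(z,d)\,v_{k+1}(z)\,dz\,\mu(\mathrm dd)\le J^{-1}\int v_{k+1}.$$
This copy contributes at most $\frac{A}{\operatorname{vol}(\mathcal C)}\int v_0\le AJ^{-K}$. Multiply over the copies and integrate over the messages. ∎

**Theorem 2.** *Let Assps. 1–3 hold. For each $\epsilon>0$ there is $\sigma_0=\sigma_0(\mathcal C,b,\epsilon)$ such that, for $\sigma\le\sigma_0$, every scheme, all $N,K$ and all $\theta\in[0,1]$,*
$$\mathbb E\big[\mathbb 1_{S_K}e^{-\theta(\mathcal I_K-NK\log J)}\big]\le A^Ne^{-(\Phi(\theta)-\epsilon)T}. \tag{2}$$
*In particular, for $0\le r\le2\lambda$,*
$$P^\star(K,\ NK\log J+rT)\le A^Ne^{-(\mathcal E(r)-\epsilon)T}. \tag{3}$$

The proof has four parts: **(Step 1)** combine Lemma 1 with a forward estimate, **(Step 2)** build $g$ from a ground state, **(Step 3)** evaluate the forward estimate, and **(Step 4)** optimize $\theta$. The use of fractional moments follows strong converses in channel coding [14].

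*Proof.* **(Step 1)** Let $0<\theta<1$ and $p=\theta/(1-\theta)$. For $g>0$ as in Lemma 1, put
$$\kappa=\sup_y\int\mathbb 1_{\mathcal C}(y+d)\,g(y+d,d)^{-p}\,\mu(\mathrm dd).$$
Conditioning on one step at a time gives $\mathbb E[\mathbb 1_{S_K}\Gamma^{-p}]\le\kappa^{NK}$. We have $e^{-\theta\mathcal I_K}=(e^{-\mathcal I_K}\Gamma)^\theta(\Gamma^{-p})^{1-\theta}$, so Hölder's inequality yields
$$\mathbb E[\mathbb 1_{S_K}e^{-\theta\mathcal I_K}]\le A^NJ^{-\theta NK}\kappa^{(1-\theta)NK}. \tag{4}$$

**(Step 2)** Choose a bounded smooth domain containing $\mathcal C$ whose first eigenvalue $\lambda^+$ is at least $\lambda-\epsilon$ (Appx. A). Let $\phi>0$ be its ground state and $v=\nabla\log\phi$. On a compact neighborhood of $\mathcal C$, the field $v$ is smooth and
$$\operatorname{div}v+|v|^2=-\lambda^+ .$$
Set $g(x,d)=e^{-2(1-\theta)\,d\cdot v(x)}/G(x)$, where $G(x)$ makes $\int g\,d\mu=1$. By Assp. 2,
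$$\log G(x)=2(1-\theta)^2\sigma^2|v(x)|^2+O\big((1-\theta)^3\sigma^3\big).$$

**(Step 3)** Only points $y$ within $b\sigma$ of $\mathcal C$ contribute to $\kappa$. Uniformly in these $y$ and in $\theta$,
$$-p\log g(y+d,d)=2\theta\,d\cdot v(y)+2\theta\,d^\top Dv(y)\,d+2\theta(1-\theta)\sigma^2|v(y)|^2+O(\sigma^3).$$
Exponentiate and integrate. The first term adds $2\theta^2\sigma^2|v|^2$ at second order, so
$$\int g(y+d,d)^{-p}\mu(\mathrm dd)=1+2\theta\sigma^2\big(\operatorname{div}v+|v|^2\big)(y)+O(\sigma^3).$$
Hence $\kappa\le\exp(-2\theta\lambda^+\sigma^2+O(\sigma^3))$. Since $2\theta(1-\theta)\le\frac12$, inequality (4) gives (2) for small $\sigma$. The endpoints $\theta=0,1$ follow by Fatou's lemma.

**(Step 4)** Apply Markov's inequality to (2) with $\theta=(2\lambda-r)/(4\lambda)$. For this value, $\Phi(\theta)-\theta r=\mathcal E(r)$. ∎

Jensen's inequality in (2), with $\theta$ small and $\epsilon$ much smaller than $\theta$, gives a statement about means. Any scheme with zero exit probability has
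$$\liminf_{K\to\infty}\frac{\mathbb E\,\mathcal I_K}{NK}\ge\log J+(2\lambda-o(1))\,\sigma^2 . \tag{5}$$

### C. A Barrier Controller That Reaches the Threshold

We now return to the single integrator.

**Definition 3 (Spectral Barrier).** Let $U$ be a smooth domain with $\mathcal C_0\subset U$ and $\overline U\subset\operatorname{int}\mathcal C$. Let $\varrho$ be the distance to $\mathbb R^n\setminus U$. A function $h:\mathbb R^n\to[0,1]$ is a *spectral barrier of level $\lambda'$* if, for some $s\in(2,3]$ and $c_0,c_1>0$:

1. $c_1^{-1}\varrho^s\le h\le c_1\varrho^s$.
2. On $U$, the function $\psi=\log h$ has locally Lipschitz second derivatives, and $|D^j\psi|\le c_1\varrho^{-j}$ almost everywhere for $j=1,2,3$.
3. On $U$, $\ \Delta\psi+\frac12|\nabla\psi|^2\ge-2\lambda'+c_0\varrho^{-2}$.

Appx. A constructs one for every $\lambda'>\lambda$, as a power slightly above two of a ground state. If $\mathcal C$ is convex, the construction makes $\psi$ concave.

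The controller starts from a random input that ignores the state. For $\theta\in[0,\frac12]$ and $\zeta$ uniform on $\{\pm1\}^n$, let
$$q=(1-\eta M^{-2})\,\mathrm{Law}\big(\sigma\sqrt{1-2\theta}\,\zeta\big)+\eta M^{-2}\,\mathrm{Unif}\{|u|\le M\sigma\}.$$
It then reweights this input by the barrier, as in Kullback–Leibler control [15]:
$$u_k\sim\frac{h(x_k+u)}{Z(x_k)}\,q(du),\qquad Z(x)=\int h(x+u)\,q(du). \tag{6}$$
The message is $u_k$ and the reference kernel is $q$. The next lemma, proved in Appx. B, plays the role of the expectation conditions in [1].

**Lemma 2.** *For each spectral barrier of level $\lambda'>0$ there are $\eta,\gamma\in(0,\frac12]$, $M\ge\sqrt n$ and $\sigma_0<1$ with the following properties. Let $\sigma\le\sigma_0$, $\theta\in[0,\frac12]$, $y\in U$ and $|d|\le b\sigma$.*

*(a) We have $y+d\in\mathcal C$ and $\sigma^3\le Z(y+d)\le1$.*

*Suppose also that $d$ is random with mean zero and covariance $\sigma^2\mathrm{Id}$. Put $X=\log\big(Z(y+d)/h(y)\big)$.*

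*(b) If $\theta>0$, then $\mathbb Ee^{\theta X}\ge e^{-2\lambda'\theta(1-\theta)\sigma^2}$.*

*(c) If $\theta=0$, then $\mathbb Ee^{-\gamma X}\le e^{2\gamma\lambda'\sigma^2}$. When $\psi$ is concave, covariance $\preceq\sigma^2\mathrm{Id}$ suffices.*

**Theorem 3.** *Let $N=1$, let $\mathcal C,\mathcal C_0$ be as in Assp. 1, and fix $\lambda'>\lambda$. There are $M,\gamma,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, controller (6) with $\theta=0$ has the following properties from every $x_0\in\mathcal C_0$.*

*(a) It uses inputs $|u_k|\le M\sigma$ and almost surely keeps $x_k\in\mathcal C$ for all $k$, under any disturbances with $|d_k|\le b\sigma$.*

*(b) Suppose in addition that $\mathbb E[d_k\mid\mathscr F_k]=0$ and $\mathbb E[d_kd_k^\top\mid\mathscr F_k]=\sigma^2\mathrm{Id}$, where $\mathscr F_k$ contains the history through $u_k$. Put $B_K=2\lambda'\sigma^2K+3\log(1/\sigma)$. Then $\mathbb E\,\mathcal I_K\le B_K$, and for all $t\ge0$,*
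$$\mathbb P\{\mathcal I_K>B_K+t\ \text{ for some }K\}\le e^{-\gamma t}.$$
*If $\mathcal C$ is convex, conditional covariance $\preceq\sigma^2\mathrm{Id}$ suffices.*

*Proof.* Put $y_k=x_k+u_k$. Controller (6) selects $h(y_k)>0$, so $y_k\in U$. Lemma 2(a) then shows by induction that the controller is well defined and that (a) holds.

With $X_k=\log(Z(x_{k+1})/h(y_k))$, the information telescopes:
$$\mathcal I_K=\sum_{k<K}\log\frac{h(y_k)}{Z(x_k)}=\log\frac{Z(x_K)}{Z(x_0)}-\sum_{k<K}X_k\le3\log\frac1\sigma-\sum_{k<K}X_k. \tag{7}$$
By Lemma 2(c), $W_K=\exp\big(-\gamma\sum_{k<K}(X_k+2\lambda'\sigma^2)\big)$ is a nonnegative supermartingale with $W_0=1$. By (7), it dominates $e^{\gamma(\mathcal I_K-B_K)}$. Jensen's inequality gives the bound on the mean. Ville's inequality [16], $\mathbb P\{\sup_KW_K>z\}\le1/z$, gives the tail bound. ∎

By (5), the constant $2\lambda$ cannot be lowered. Safety in Thm. 3 does not depend on the stochastic model. If that model is wrong but the disturbance bound holds, only the information cost changes.

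### D. Tightness: Proof of Theorem 1

The upper bound in (a) follows from (3), applied with $\epsilon/2$. For the rest we **(Step 1)** give a digital version of (6), **(Step 2)** bound exponential moments of the cost, which proves (b), and **(Step 3)** use (2) to turn a moment bound into a probability bound.

*Proof.* **(Step 1)** Put $H(\mathbf y)=\prod_ih(y^i)$ and $\mathbf Z(\mathbf x)=\prod_iZ(x^i)$. At each step, both ends of the link read a fresh public list $\mathbf u(1),\mathbf u(2),\dots$ of independent samples from $q^{\otimes N}$. The sensor sends the smallest index $j^*$ that maximizes
$$H(\mathbf x_k+\mathbf u(j))/j,$$
and the actuator applies $\mathbf u(j^*)$. This is a variant of the Poisson functional representation [17].

The maximum $V$ is attained and positive almost surely, because $H\le1$ and the samples of $H$ have mean $\mathbf Z=\mathbf Z(\mathbf x_k)>0$. So this rule also keeps every $y_k^i$ in $U$ and never exits. Given the past, $Y=\mathbf Z/V$ satisfies
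$$\mathbb P\{Y>t\}=\prod_{j\ge1}\mathbb P\{tH/\mathbf Z<j\}\le e^{-\mathbb E\lfloor tH/\mathbf Z\rfloor}\le e^{1-t}.$$
Moreover $j^*=YH(\mathbf y_k)/\mathbf Z\le Y\sigma^{-3N}$.

Elias's prefix code [18] writes $j$ with at most $\log_2j+2\log_2(1+\log_2j)+1$ bits. Put $Y_k=2Y(1+\log_2j^*)^2$. The cost of step $k$ in nats is then at most
$$\log Y_k+\log\frac{H(\mathbf y_k)}{\mathbf Z(\mathbf x_k)},\qquad\text{where }\ \mathbb E[Y_k\mid\text{past}]\le D, \tag{8}$$
and $D$ is an absolute constant times $(1+N\log(1/\sigma))^2$. For fixed $\sigma$, $\log D/(N\sigma^2)\to0$ as $N\to\infty$.

Running (6) independently on each copy also satisfies (8), with $Y_k=D=1$. We treat both schemes together. Write $Q$ for $\mathcal L_K$ in the digital case and for $\mathcal I_K$ otherwise. In both cases $Q\ge\mathcal I_K$ and $\mathbb P(S_K)=1$.

**(Step 2)** As in (7),
$$Q\le3N\log\frac1\sigma+\sum_{k<K}\Big(\log Y_k-\sum_iX_k^i\Big).$$
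Given the past and $m_k$, the $X_k^i$ are independent across copies and $Y_k$ is fixed.

For $\theta=0$, Lemma 2(c) and $\mathbb EY_k^\gamma\le D^\gamma$ give
$$\mathbb Ee^{\gamma Q}\le\big(\sigma^{-3N}D^Ke^{2\lambda'T}\big)^\gamma .$$
If $r>2\lambda$, choose $\lambda'\in(\lambda,r/2)$, and take $N$ large in the digital case. Markov's inequality then proves (b).

For $\theta\in(0,\frac12]$, Lemma 2(b) and $\mathbb EY_k^{-\theta}\ge D^{-\theta}$ give
$$\mathbb Ee^{-\theta Q}\ge\sigma^{3N\theta}D^{-\theta K}e^{-2\lambda'\theta(1-\theta)T}. \tag{9}$$

**(Step 3)** Let $0<r\le2\lambda$ and $\theta_0=(2\lambda-r)/(4\lambda)$. Fix a small $t\in(0,\frac12-\theta_0]$. Use the scheme with $\theta=\theta_0+t$, and put $\chi=\lambda t^2/2$.

Take $\lambda'$ close to $\lambda$, then $\sigma$ small, then $N$ large in the digital case, and finally $K$ large. By (9) and (2),
$$\mathbb Ee^{-\theta Q}\ge e^{-(\Phi(\theta)+\chi)T},\qquad\mathbb Ee^{-(\theta\pm t)Q}\le e^{-(\Phi(\theta\pm t)-\chi)T}.$$
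Here $\Phi'(\theta)=r-4\lambda t$ and $\Phi(\theta\pm t)=\Phi(\theta)\pm t\Phi'(\theta)-2\lambda t^2$. Therefore
$$\mathbb E[e^{-\theta Q};\,Q>rT]\le e^{-trT}\,\mathbb Ee^{-(\theta-t)Q}\le e^{-(\Phi(\theta)+3\chi)T},$$
$$\mathbb E[e^{-\theta Q};\,Q<(r-8\lambda t)T]\le e^{t(r-8\lambda t)T}\,\mathbb Ee^{-(\theta+t)Q}\le e^{-(\Phi(\theta)+3\chi)T}.$$
For large $K$, the event $(r-8\lambda t)T\le Q\le rT$ thus contributes at least $\frac12e^{-(\Phi(\theta)+\chi)T}$ to $\mathbb Ee^{-\theta Q}$. On this event $e^{-\theta Q}\le e^{-\theta(r-8\lambda t)T}$. Since $\Phi(\theta)-\theta\Phi'(\theta)=2\lambda\theta^2$,
$$\mathbb P(S_K,\ Q\le rT)\ge\tfrac12\exp\big(-(2\lambda\theta^2+4\lambda t\theta+\chi)T\big).$$
As $t\to0$, the bracket tends to $2\lambda\theta_0^2=\mathcal E(r)$. Choosing $t$ small at the outset proves (a). ∎

### E. Comparison with Input-to-State Safety

ISSf allows any disturbance with $|d_k|\le\delta$. Volume arguments are known to give bit rates of first order in $\delta$ for this model [19]. Lemma 1 gives the same order for our cost.

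**Proposition 1.** *Let Assp. 1 hold with $N=1$ and $\mathcal C\subset\{|x|\le R\}$. Suppose a scheme keeps the single integrator in $\mathcal C$ under all disturbances with $|d_k|\le\delta$. Then under one such disturbance,*
$$\mathbb E\,\mathcal I_K\ge nK\log(1+\delta/R)-\log A .$$

*Proof.* The choice $d_k=(\delta/R)x_k$ is admissible. It produces a noiseless system with $J=(1+\delta/R)^n$. Apply Lemma 1 with $\mu$ the point mass at zero and $g=1$, and then Jensen's inequality. ∎

With $\delta=b\sigma$, worst-case disturbances cost at least order $\sigma$ per step, while martingale disturbances cost order $\sigma^2$. The controller of Thm. 3 is safe in both cases.

## IV. Case Studies: A Shared Lane and an Unstable Plant

**Robots in a lane.** Let $n$ robots move in a lane of free length $l$ without colliding. Viewed as one system, their safe set is the convex set $\{0\le x_1\le\dots\le x_n\le l\}$. The function $\det[\sin(\pi jx_i/l)]_{i,j\le n}$ is a Dirichlet eigenfunction. It is a constant multiple of
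$$\prod_i\sin\frac{\pi x_i}{l}\ \prod_{i<j}\Big(\cos\frac{\pi x_i}{l}-\cos\frac{\pi x_j}{l}\Big),$$
so it has no interior zero and is the ground state. To leading order, the threshold per step is
$$2\lambda\sigma^2=\frac{\pi^2\sigma^2}{3l^2}\,n(n+1)(2n+1).$$
Confining each robot to its own cell of length $l/n$ costs $2\pi^2\sigma^2n^3/l^2$. For large $n$, this is three times the information that collision avoidance needs.

**An unstable plant.** The classical term $\log J$ and the term $2\lambda\sigma^2$ add in Thm. 2. The next result, proved in Appx. C, shows that their sum can be exact.

**Proposition 2.** *Let $F(x,u)=ax+u$ with an integer $a\ge2$, and let $\mathcal C$ be an interval of length $l$, so that $\lambda=\pi^2/l^2$. Then Thm. 1 holds with the budget $rT$ replaced by $NK\log a+rT$, and without the input bound $M\sigma$.*

## V. Conclusion

For single integrators with small bounded noise in a bounded safe set, one eigenvalue determines the exponent of the best safety probability at every positive feedback budget. A barrier built from the ground state attains it.

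Several questions remain open. We match the limit in transmitted bits only when many systems share the link. For a single system on a digital link, we prove only the limit itself. For general nonlinear or underactuated plants, including the walking model of [1], and for noninteger unstable gains, we have not determined the exact tradeoff.

## Appendix

### A. Ground States and Spectral Barriers

*Outer approximation.* Take bounded smooth connected domains that contain $\mathcal C$ and decrease to it. Their eigenvalues are at most $\lambda$, so their $L^2$-normalized ground states are bounded in $H^1(\mathbb R^n)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit vanishes outside $\mathcal C$, and it lies in $H^1_0(\operatorname{int}\mathcal C)$ because the boundary is Lipschitz. By weak lower semicontinuity, the eigenvalues tend to $\lambda$.

*Barriers.* Given $\lambda'>\lambda$, the definition of $\lambda$ provides a domain $U$ as in Def. 3 with first eigenvalue $\lambda_U<\lambda'$. Let $\phi$ be its ground state, with $\max\phi=1$ and extended by zero. By boundary regularity and Hopf's lemma [20], $\phi\in C^\infty(\overline U)$ and $\nabla\phi\ne0$ on $\partial U$. Hence $\phi$ is comparable to $\varrho$, and $|\nabla\phi|^2+\phi^2\ge c>0$ on $U$.

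The function $h=\phi^s$ satisfies conditions 1 and 2, and
$$\Delta\psi+\tfrac12|\nabla\psi|^2=-s\lambda_U+\frac{s(s-2)}2\frac{|\nabla\phi|^2}{\phi^2}\ge-s\lambda_U+\frac{s(s-2)}2\Big(\frac c{\phi^2}-1\Big).$$
Condition 3 follows for $s>2$ close enough to $2$. If $\mathcal C$ is convex, take $U$ convex. The ground state of a convex domain is log-concave [21], so $\psi$ is concave.

### B. Proof of Lemma 2

We choose $\eta$ and $\gamma$ first, then $M\ge\max(4b,\sqrt n)$, and then $\sigma_0$. The constant $c_2$ and all implied constants depend only on $h$, $n$ and $b$. Write $Z=(1-\eta M^{-2})Z_1+\eta M^{-2}Z_2$ according to the two parts of $q$, and put $x=y+d$.

**(Step 1) A floor for $Z$.** For small $\sigma$ we have $x\in\mathcal C$. Since $U$ is smooth, $y$ also lies in a ball of radius $M\sigma/4$ contained in $U$. The concentric ball of half that radius lies within distance $M\sigma$ of $x$, and $\varrho\ge M\sigma/8$ on it. Thus $Z_2(x)\ge c_2(M\sigma)^s$ and
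$$Z(x)\ge c_2\,\eta M^{s-2}\sigma^s .$$
Because $2<s\le3$, this proves (a) for large $M$.

If $h(y)\le c_2\eta M^{s-2}\sigma^s$, then $X\ge0$, and (b) and (c) hold. Otherwise, $\omega=\sigma/\varrho(y)$ satisfies $\omega^s\le c_1/(c_2\eta M^{s-2})$. We assume this from now on, so $\omega$ is as small as we wish once $M$ is large.

**(Step 2) Removing $Z_2$.** We claim that $Z_2(x)\ge(1-O(M^2\omega^2))Z_1(x)$. If $M\omega\ge\frac14$, this holds with implied constant $16$, because the right side is then nonpositive.

If $M\omega<\frac14$, all points involved lie within $\varrho(y)/2$ of $y$. Jensen's inequality and Taylor's theorem at $x$ give
$$\log Z_2(x)\ge\psi(x)-O(M^2\omega^2),\qquad\log Z_1(x)\le\psi(x)+O(\omega^2).$$
This proves the claim. It follows that $Z(x)\ge(1-O(\eta\omega^2))Z_1(x)$.

**(Step 3) Expansion.** Evaluate all derivatives at $y$. For $|z|\le(b+\sqrt n)\sigma$, condition 2 gives
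$$\psi(y+z)-\psi(y)=z\cdot\nabla\psi+\tfrac12z^\top\nabla^2\psi\,z+O(\omega^3).$$
The first two terms are $O(\omega)$ and $O(\omega^2)$. Insert $z=d+\sigma\sqrt{1-2\theta}\,\zeta$, exponentiate, and average over $\zeta$. Together with Step 2, this shows $X\ge X_0-O((\eta+\omega)\omega^2)$, where
$$X_0=d\cdot\nabla\psi+\tfrac12d^\top\nabla^2\psi\,d+\tfrac12(1-2\theta)\sigma^2\big(\Delta\psi+|\nabla\psi|^2\big).$$
Since $X_0=O(\omega)$, for $|t|\le1$ we have
$$\log\mathbb Ee^{tX_0}=t\,\mathbb EX_0+\tfrac12t^2\,\mathbb E(d\cdot\nabla\psi)^2+O(|t|\omega^3). \tag{10}$$

**(Step 4) Conclusion.** For (b), take $t=\theta$ in (10). The terms combine to give
$$\frac1\theta\log\mathbb Ee^{\theta X}\ge(1-\theta)\sigma^2\big(\Delta\psi+\tfrac12|\nabla\psi|^2\big)-O((\eta+\omega)\omega^2).$$
By condition 3, the right side is at least $-2\lambda'(1-\theta)\sigma^2+\big(\frac{c_0}2-O(\eta+\omega)\big)\omega^2$.

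For (c), we have $\mathbb E\,d^\top\nabla^2\psi\,d\ge\sigma^2\Delta\psi$ under either covariance hypothesis. Taking $\theta=0$ and $t=-\gamma$ in (10) gives
$$\frac1\gamma\log\mathbb Ee^{-\gamma X}\le2\lambda'\sigma^2-\big(c_0-O(\eta+\gamma+\omega)\big)\omega^2 .$$
For small $\eta,\gamma$ and large $M$, both brackets are nonnegative. ∎

### C. Proof of Proposition 2

Thm. 2 applies with $J=a$. For the lower bounds we construct, for every $\lambda'>\lambda$, a spectral barrier $h$ and a probability measure $\nu$ with
$$\tfrac1a\,h(z/a)=\int h(z-v)\,\nu(dv). \tag{11}$$

This suffices, for the following reason. Take as reference input $aw-v$, with $w\sim q$ and $v\sim\nu$ independent. Reweight it by $h(y_k)$, where now $y_k=ax_k+u_k$. By (11), the normalizer is $Z(x_k)/a$. Each copy therefore adds exactly $\log a$ to (8), and $\sigma^{-3}$ becomes $a\sigma^{-3}$ in the bound on $j^*$. Section III-D then applies to $Q-NK\log a$.

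**(Step 1) The squared ground state satisfies (11).** Let $h_0(x)=\sin^2x\;\mathbb 1_{[0,\pi]}(x)$, $h_a(x)=h_0(x/a)$ and $\mathcal D=\partial^3+4\partial$. As distributions,
$$\mathcal Dh_0=2(\delta_0-\delta_\pi),\qquad\mathcal Dh_a=\tfrac2{a^2}(\delta_0-\delta_{a\pi})+\tfrac4a(1-a^{-2})f,$$
where $f(x)=\sin(2x/a)\,\mathbb 1_{[0,a\pi]}(x)$. Put $\bar f(v)=\sum_{j\ge0}f(v-j\pi)$. For $i\pi\le v<(i+1)\pi$ with $0\le i\le a-2$,
$$\bar f(v)=\frac{\sin((i+1)\pi/a)}{\sin(\pi/a)}\,\sin\frac{2v-i\pi}a\ge0 .$$
For $v\ge(a-1)\pi$, the sum runs over a full period and vanishes. Hence
$$\nu_0=a^{-2}\sum_{j=0}^{a-1}\delta_{j\pi}+\tfrac2a(1-a^{-2})\,\bar f(v)\,dv$$
is a nonnegative measure with compact support, and $\mathcal D(h_0*\nu_0)=\mathcal Dh_a$. A compactly supported solution of $\mathcal Dw=0$ is zero, so $h_0*\nu_0=h_a$. Integrating shows that $\nu_0/a$ is a probability measure.

**(Step 2) Smoothing.** For small $\tau>0$, let $h$ be the convolution of $h_0$ with the uniform density on $[0,\tau]$. That density satisfies (11) with $\nu$ uniform on $\{0,\tau,\dots,(a-1)\tau\}$. Property (11) is preserved under convolution, so $h$ has it too.

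The function $h$ is positive on $(0,\pi+\tau)$ and has a Lipschitz second derivative. Near each endpoint it equals $\varrho^3$ times a smooth positive function. So conditions 1 and 2 hold with $s=3$.

Write $h=\langle\phi^2\rangle$, an average over translates of $\phi=\sin\cdot\,\mathbb 1_{[0,\pi]}$. Then $h''=2\langle\phi'^2\rangle-2h$, and $h'^2\le4h\langle\phi'^2\rangle$ by Cauchy–Schwarz. Therefore
$$\psi''+\tfrac12\psi'^2=\frac{h''}h-\frac{h'^2}{2h^2}\ge-2 .$$
Near the endpoints, the left side is asymptotic to $\frac32\varrho^{-2}$. Condition 3 thus holds at every level above $1$.

Finally, map $(0,\pi+\tau)$ affinely onto an interval of length $l'<l$ that contains $\mathcal C_0$ and has closure in $\operatorname{int}\mathcal C$. This preserves (11), after rescaling and shifting $\nu$. It multiplies the level by $(\pi+\tau)^2/l'^2$, which tends to $\lambda$ as $\tau\to0$ and $l'\to l$. ∎

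## References

[1] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," arXiv:2403.05745, 2024.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[3] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, 2019.

[4] J. Steinhardt and R. Tedrake, "Finite-time regional verification of stochastic non-linear systems," *Int. J. Robot. Res.*, 2012.

[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

[6] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[7] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, 2009.

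[8] C. Kawan and S. Yüksel, "Invariance properties of controlled stochastic nonlinear systems under information constraints," arXiv:1901.02825, 2019.

[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[11] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[12] J. L. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[13] T. Sagawa and M. Ueda, "Generalized Jarzynski equality under nonequilibrium feedback control," *Phys. Rev. Lett.*, 2010.

[14] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 1973.

[15] E. Todorov, "Efficient computation of optimal actions," *Proc. Natl. Acad. Sci.*, 2009.

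[16] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

[18] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, 1975.

[19] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, 2007.

[20] L. C. Evans, *Partial Differential Equations*, 2nd ed., Ch. 6. AMS, 2010.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.
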